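\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Qad}{Q_{\mathrm{ad}}}
\newcommand{\Qna}{Q_{\mathrm{na}}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Adaptivity Gap of Row Sampling\\ for $\ell_p$ Regression with $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

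\begin{document}
\maketitle

\begin{abstract}
Sampling by leverage scores or Lewis weights decides which rows of a regression problem to read by looking only at the design matrix $A\in\R^{N\times r}$. We determine, up to a logarithm, how much this restriction can cost on a given design in $\ell_p$ regression, for fixed $p>2$, fixed accuracy $\epsilon$, and constant success probability. There are designs on which $O(r)$ adaptively chosen rows of the right-hand side suffice, while every nonadaptive method needs $\Omega(r^{2-2/p})$ rows even for a constant-factor approximation. Conversely, on every design, a nonadaptive method matches any adaptive one using $O(r^{1-2/p}\log r)$ times as many rows, at the price of a constant factor in $\epsilon$. For Khatri--Rao designs in which one factor has rank $k$ and the other satisfies a moment condition, about $k^{p/2}+r$ rows suffice with adaptivity and about $rk^{p/2-1}$ without it. For large $k$ dividing $r$, both bounds are tight in the worst case up to logarithms. Our bounds concern the number of rows read, not running time.
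\end{abstract}

\section{Introduction}
\label{sec:intro}

In many regression problems the design matrix $A\in\R^{N\times r}$ is known and the rows of the right-hand side $B\in\R^{N\times n}$ are expensive to read. We consider the problem
\[
  \min_{X\in\R^{r\times n}}\|AX-B\|^p,
  \qquad\text{where}\qquad
  \|Y\|^p=\sum_{i=1}^N\|Y(i,:)\|_2^p .
\]
This is matrix least squares when $p=2$ and ordinary $\ell_p$ regression when $n=1$. The goal is to read few rows of $B$ and return an \emph{$\epsilon$-accurate} solution, one whose objective is at most $1+\epsilon$ times the minimum.

The standard approach is to compute a score for each row from $A$ and to sample accordingly. For least squares, Larsen and Kolda \cite{LK} show that approximate leverage scores of quality $\beta$ need $O((r/\beta)(\log r+1/\epsilon))$ rows. They also show that a hybrid scheme needs fewer on designs with concentrated scores, such as the Khatri--Rao products in tensor decomposition \cite{LKtensor}. Once savings are sought design by design, a basic question arises. Can some rule that looks only at $A$ always come close to the fewest rows possible for that $A$, or can it pay to look at part of $B$ before deciding where to look next?

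Write $\Qad(A,\epsilon)$ and $\Qna(A,\epsilon)$ for the numbers of rows needed on the design $A$ with and without such adaptivity, in the worst case over $B$. We always have $\Qad\ge r$. For one right-hand side and fixed $\epsilon$, nonadaptive methods use $O(r)$ rows when $p=2$ \cite{CP19} and $r\operatorname{polylog}r$ rows when $1\le p<2$ \cite{MMWY}, so adaptivity gains little in those cases. For $p>2$, Lewis weight sampling uses about $r^{p/2}$ rows, and on the worst design no algorithm does substantially better \cite{MMWY,WY}. This leaves open what happens on other designs.

We show that for $p>2$ adaptivity gains a polynomial factor, and we find the exponent. For infinitely many $r$ there is a design with
\[
  \Qad(A,\epsilon)=O(r)
  \qquad\text{and}\qquad
  \Qna(A,\epsilon)=\Omega(r^{2-2/p})
\]
(Theorem~\ref{thm:main}). The lower bound covers every way of choosing rows from $A$, whether independent, dependent, deterministic or hybrid, and every estimator. In the other direction, every design satisfies
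\[
  \Qna(A,\epsilon)\le O(r^{1-2/p}\log r)\cdot\Qad(A,c\,\epsilon),
\]
where $c>0$ depends only on $p$ (Corollary~\ref{cor:gap}). The gap occurs within a class of Khatri--Rao designs, for which we determine both worst-case complexities up to logarithms (Table~\ref{tab:compare}).

Both upper bounds come from one scheme. A pilot sample sets a cap on the residual in each row, and the gradient is then estimated by leverage score sampling on a design reweighted by the caps.

Several ingredients are borrowed. The variance bound is that of Drineas, Kannan, and Mahoney \cite{DKM}, used as in \cite{LK}. The outer iteration rests on a two-sided expansion of the $p$th power, as in iterative refinement for $\ell_p$ regression \cite{AKPS}. Allocating samples by a pilot study goes back to Neyman; Sabato and Munos \cite{SM} use it in active least squares to improve rates that depend on the noise. The closest separations known to us are those of Heinrich \cite{Hei}, for integration in mixed norms, and of Krishnamurthy and Singh \cite{KS}, for matrix completion. In both, as here, the adaptive method first finds the blocks that matter. Our hard design builds on the nearly orthogonal rows behind the $r^{p/2}$ lower bound in \cite{MMWY}. To our knowledge, the polynomial gap for unconstrained relative-error regression and the matching bound for all designs are new.

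\subsection{Problem Setup and Notation}
\label{sec:setup}

Fix $p\in(2,\infty)$ and let $q=p/(p-1)\in(1,2)$. The design $A$ has full column rank $r\ge2$. We write $|\cdot|$ for the Euclidean norm and $y_i$ for row $i$ of $Y$. The norm $\|\cdot\|$ is the one defined above, so on column vectors it is the $\ell_p$ norm. For $T\subseteq[N]$, the matrix $Y_T$ is $Y$ with the rows outside $T$ set to zero. Let
\[
  \cV=\{AX:X\in\R^{r\times n}\}
  \qquad\text{and}\qquad
  \res=\min_{V\in\cV}\|B-V\|.
\]
If $\gamma\in\R^n$ is standard Gaussian, then $\Ex\|Y\gamma\|^p=\Ex|\gamma_1|^p\cdot\|Y\|^p$. Hence, for any matrices $M_1$ and $M_2$,
\begin{equation}\label{eq:lift}
  \|M_1x\|\le\alpha\|M_2x\|\ \text{ for all vectors }x
  \quad\Rightarrow\quad
  \|M_1X\|\le\alpha\|M_2X\|\ \text{ for all matrices }X.
\end{equation}

An algorithm knows $A$, may be randomized, and learns about $B$ only by reading rows. It is \emph{nonadaptive} if it selects all its rows before reading any. We let $\Qad(A,\epsilon)$ be the least $s$ such that some algorithm reads at most $s$ rows and, for every $B$, returns an $\epsilon$-accurate solution with probability at least $0.9$. Restricting to nonadaptive algorithms defines $\Qna(A,\epsilon)$. All our upper bounds hold for any $n$, and all our lower bounds hold already for $n=1$. Implied constants may depend on $p$ and $\epsilon$ unless we say otherwise.

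\subsection{Outline}
Section~\ref{sec:generic} reduces the problem to estimating a gradient under two structural conditions. Section~\ref{sec:capped} introduces capped sampling, verifies the conditions, and bounds the adaptivity gap on every design. Section~\ref{sec:kr} treats Khatri--Rao designs and shows that the bound is attained up to the logarithm.

\section{Analysis for a Generic Gradient Estimate}
\label{sec:generic}

Our algorithms work in rounds. Let $E=B-AX$ be the residual of the current iterate, so that reading a row of $B$ reveals the same row of $E$. The gradient of $\|E\|^p/p$ with respect to $E$ is the matrix $J(E)$ with rows $|e_i|^{p-2}e_i$. Only its action on $\cV$ matters, which we measure by the seminorm
\[
  \|G\|_*=\max\{\ip{G}{V}:V\in\cV,\ \|V\|\le1\}.
\]
Given an estimate $\Gh$ of $J(E)$ and a step size $\theta$, a round performs the update
\begin{equation}\label{eq:update}
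  AX\leftarrow AX+\theta D,
  \qquad
  D=\argmax_{V\in\cV}\ \ip{\Gh}{V}-\|V\|^p/p .
\end{equation}
Computing $D$ is a convex problem that needs no further rows of $B$. Optimizing over the length of $V$ shows that
\begin{equation}\label{eq:D}
  \ip{\Gh}{D}=\|D\|^p=\|\Gh\|_*^q .
\end{equation}

\subsection{Structural Conditions}

The estimate is built in two stages, with a tolerance $\eta\in(0,1)$. First $J(E)$ is replaced by a random matrix $G$ that is easier to sample. The first condition asks that little is lost in this replacement:
\begin{equation}\tag{SC1}\label{eq:sc1}
  \Ex\|J(E)-G\|_*^q\le2\eta\|E\|^p .
\end{equation}
The matrix $G$ is never formed. It is approximated from a few rows by $\Gh$, and the second condition controls that error:
\begin{equation}\tag{SC2}\label{eq:sc2}
  \Ex\|G-\Gh\|_*^q\le\eta\|E\|^p .
\end{equation}
Since $(a+b)^q\le2(a^q+b^q)$, the two conditions give
\begin{equation}\label{eq:both}
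  \Ex\|J(E)-\Gh\|_*^q\le6\eta\|E\|^p .
\end{equation}

\subsection{Theory Under Structural Conditions}

We begin with a standard expansion.

\begin{lemma}\label{lem:taylor}
There are $c_1>0$ and $c_2,c_3\ge1$, depending only on $p$, such that for all $E$ and $V$,
\begin{equation}\label{eq:taylor}
  c_1\|V\|^p\le\|E-V\|^p-\|E\|^p+p\ip{J(E)}{V}\le c_2\bigl(\|E\|^{p-2}\|V\|^2+\|V\|^p\bigr).
\end{equation}
Moreover, every residual $E=B-AX$ satisfies $\|E\|^p-\res^p\le c_3\|J(E)\|_*^q$.
\end{lemma}

\begin{proof}
The Hessian of $y\mapsto|y|^p$ has eigenvalues between $p|y|^{p-2}$ and $p(p-1)|y|^{p-2}$. The contribution of row $i$ to the middle expression therefore lies between $p$ and $p(p-1)$ times
\[
  |v_i|^2\int_0^1(1-u)\,|e_i-uv_i|^{p-2}\,du .
\]
For the upper bound, use $|e_i-uv_i|^{p-2}\le2^p(|e_i|^{p-2}+|v_i|^{p-2})$, sum over $i$, and apply H\"older's inequality. For the lower bound, note that $|e_i-uv_i|\ge|v_i|/8$ outside an interval of length $1/4$, hence on at least half of $[0,1/2]$.

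For the last claim, choose $V\in\cV$ with $\|E-V\|=\res$. Then $\|E\|^p-\res^p\le p\|J(E)\|_*\|V\|-c_1\|V\|^p$. Maximize the right side over $\|V\|$.
\end{proof}

The starting point comes from a weighted least squares problem. For a probability vector $w$, put $W_0=\diag(w)^{1/2-1/p}$. H\"older's inequality gives $\|W_0Y\|_F\le\|Y\|$ for every $Y$. We say that $A$ has \emph{distortion at most $\kappa$} if, for some $w$,
\[
  \|V\|\le\kappa\|W_0V\|_F\qquad\text{for all }V\in\cV .
\]
By the theorem of Lewis \cite{Lew,CoPe}, there is a probability vector $w$, positive on the nonzero rows of $A$, such that the leverage scores of $W_0A$ are $rw_i$. We call it the \emph{Lewis distribution} of $A$. For this $w$ and $V\in\cV$ we have $w_i^{1-2/p}|v_i|^2\le rw_i\|W_0V\|_F^2$, and so
\begin{equation}\label{eq:lewis}
  |v_i|^p\le r^{p/2}w_i\|W_0V\|_F^p\le r^{p/2}w_i\|V\|^p .
\end{equation}
Summing the first inequality over $i$ shows that every design has distortion at most $\sqrt r$.

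\begin{lemma}[Starting Point]\label{lem:start}
If $A$ has distortion at most $\kappa$, then a nonadaptive algorithm that reads at most $4r$ rows finds $V_0\in\cV$ with $\|B-V_0\|\le12\kappa\res$ with probability at least $0.95$.
\end{lemma}

\begin{proof}
Chkifa and Dolbeault \cite[Theorem~1.1]{CD} show that, for any design of rank $r$, one can draw $4r$ weighted rows, independently of the right-hand side, whose least squares solution has expected squared residual at most $5$ times the optimum. Apply this to the design $W_0A$ and each column of $W_0B$, with a common sample. The result $V_0$ satisfies $\Ex\|W_0(B-V_0)\|_F^2\le5\res^2$. So $\|W_0(B-V_0)\|_F\le10\res$ with probability at least $0.95$. In that case, if $\|B-V^\star\|=\res$ with $V^\star\in\cV$, then $\|V^\star-V_0\|\le\kappa\|W_0(V^\star-V_0)\|_F\le11\kappa\res$. The claim follows because $\kappa\ge1$.
\end{proof}

From now on, let $c_4=64pc_3$ and $K=40c_4$.

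\begin{theorem}\label{thm:generic}
Let $\epsilon\in(0,1)$, $\eta=\epsilon/K$, and $\theta=\eta^{1-2/p}/(4c_2)$. Let $A$ have distortion at most $\kappa$. Start from Lemma~\ref{lem:start} and repeat the update \eqref{eq:update}. Assume that \eqref{eq:sc1} and \eqref{eq:sc2} hold in each round, conditionally on the past. Then after
\[
  O\bigl(\epsilon^{2/p-1}\log(2\kappa/\epsilon)\bigr)
\]
rounds, with a constant depending only on $p$, the iterate is $\epsilon$-accurate with probability at least $0.9$.
\end{theorem}

\begin{proof}
Consider one round, and write $g=\|J(E)\|_*$ and $\xi=\|J(E)-\Gh\|_*$. By \eqref{eq:D} and Young's inequality,
\[
  p\ip{J(E)}{D}\ge p\|D\|^p-p\,\xi\|D\|\ge(p-1)\bigl(\|D\|^p-\xi^q\bigr)\ge\|D\|^p-(p-1)\xi^q .
\]
Young's inequality also gives $\eta^{1-2/p}\|E\|^{p-2}\|D\|^2\le\eta\|E\|^p+\|D\|^p$. Since $\theta^{p-1}\le1/(4c_2)$, the right side of \eqref{eq:taylor} with $V=\theta D$ is at most $\theta(\eta\|E\|^p+2\|D\|^p)/4$. Hence
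\[
  \|E-\theta D\|^p\le\|E\|^p-\tfrac{\theta}{2}\|D\|^p+\theta(p-1)\xi^q+\tfrac{\theta}{4}\eta\|E\|^p .
\]
Substitute $\|D\|^p=\|\Gh\|_*^q\ge g^q/2-\xi^q$ and take expectations using \eqref{eq:both}:
\[
  \Ex\|E-\theta D\|^p\le\|E\|^p-\tfrac{\theta}{4}g^q+8p\,\theta\eta\|E\|^p .
\]

Let $\Delta=\|E\|^p-\res^p$, let $\Delta^+$ be its value after the round, and put $\lambda=\theta/(8c_3)$. Lemma~\ref{lem:taylor} gives $g^q\ge\Delta/c_3$. Since $8p\theta=\lambda c_4$ and $c_4\eta\le1$,
\[
  \Ex\Delta^+\le(1-2\lambda)\Delta+\lambda c_4\eta(\Delta+\res^p)\le(1-\lambda)\Delta+\lambda c_4\eta\res^p .
\]
Suppose the starting point is as in Lemma~\ref{lem:start}. After $\lceil\lambda^{-1}\ln((12\kappa)^p/\eta)\rceil$ rounds, the expected value of $\Delta$ is at most $2c_4\eta\res^p=\epsilon\res^p/20$. Markov's inequality and a union bound finish the proof.
\end{proof}

The update never uses the value of $\|E\|$. This matters because a single unread row can dominate that norm.

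\section{Capped Leverage Score Sampling}
\label{sec:capped}

Large residuals make the gradient hard to sample. They can be ignored, however, when they lie on a set of rows where no vector in the range of $A$ has much of its mass. We first make this precise and then describe the scheme.

\subsection{Heavy Sets and the Detection Number}

\begin{definition}
A set $T$ of rows is \emph{$\eta$-heavy} for $A$ if some $v=Ax$ has $\|v_T\|^p>\eta^{p-1}\|v\|^p$. The \emph{detection number} $h_\eta(A)$ is the least $h$ for which some probability distribution on the rows gives every $\eta$-heavy set probability at least $1/h$.
\end{definition}

By \eqref{eq:lift}, a set $T$ that is not $\eta$-heavy satisfies
\begin{equation}\label{eq:light}
  \|V_T\|\le\eta^{1/q}\|V\|\qquad\text{for all }V\in\cV .
\end{equation}
By \eqref{eq:lewis}, the Lewis distribution shows that
\begin{equation}\label{eq:hmax}
  h_\eta(A)\le\eta^{1-p}r^{p/2}.
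\end{equation}
Every algorithm has to look in each heavy set, even when all the rows it has seen are zero.

\begin{lemma}[Lower Bound for All Algorithms]\label{lem:lower}
For $\eta\in(0,1)$, we have $\Qad(A,\eta/4)\ge\max\{r,\ 0.8\,h_\eta(A)\}$.
\end{lemma}

\begin{proof}
If $B=Ax$, an accurate output must equal $x$. Let $x$ be standard Gaussian. Given the algorithm's random seed and fewer than $r$ observed entries, $x$ is Gaussian on an affine subspace of positive dimension. So the algorithm succeeds with probability zero, which proves the first bound.

Now run the algorithm on $B=0$, and let $\pi_i$ be the probability that it reads row $i$. It returns $0$ with probability at least $0.9$. Let $T$ be $\eta$-heavy with witness $v$, and take $b=v_T$ and $\alpha=\eta/2$. Then
\[
  \frac{\|b-\alpha v\|^p}{\|b\|^p}\le(1-\alpha)^p+\frac{\alpha^p}{\eta^{p-1}}\le1-\alpha+\frac\alpha2=1-\frac\eta4 ,
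\]
so $0$ is not $(\eta/4)$-accurate for $b$. With the same seed, the runs on $0$ and on $b$ agree unless the run on $0$ reads a row of $T$. Therefore $0.9-\sum_{i\in T}\pi_i\le0.1$. Normalizing $\pi$ gives $h_\eta(A)\le\sum_i\pi_i/0.8$.
\end{proof}

\subsection{Capped Sampling}

Partition the rows into $m$ blocks, and write $A_a$, $E_a$ and $V_a$ for the submatrices in block $a$. Each block carries a probability distribution on its rows, and $\mu_i$ denotes the probability of row $i$ within its block. We assume that, for some $h\ge1$,
\begin{equation}\label{eq:H}
  \sum_{i\in T}\mu_i\ge1/h\qquad\text{for every block $a$ and every $\eta$-heavy set $T$ of $A_a$.}
\end{equation}

\begin{definition}[Capped Sampling]\label{def:capped}
Given sample sizes $s_0$ and $s$ and a quality $\beta\in(0,1]$, construct $G$ and $\Gh$ as follows.
\begin{enumerate}
\item In each block $a$, read $s_0$ rows drawn independently from $\mu$. Let $\tau_a$ be the largest value of $|e_i|^p/\mu_i$ among them. Give each row $i$ of the block the \emph{cap} $t_i=(\tau_a\mu_i)^{1/p}$.
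\item Let $G$ be $J(E)$ with row $i$ set to zero whenever $|e_i|>t_i$.
\item Let $W=\diag(t)^{p/2-1}$, and let $\nu$ be a distribution with $\nu_i\ge\beta\ell_i/r$, where the $\ell_i$ are the leverage scores of $WA$. Let $S\in\R^{s\times N}$ have independent rows, each equal to the $i$th unit vector divided by $\sqrt{s\nu_i}$ with probability $\nu_i$. Set $\Gh=S^{\top}SG$.
\end{enumerate}
\end{definition}

Forming $\Gh$ reads at most $ms_0+s$ rows. The next two lemmas do not require $A$ to have full rank.

\subsection{First Structural Condition for Capped Sampling}

\begin{lemma}[SC1 for Capped Sampling]\label{lem:sc1}
If \eqref{eq:H} holds and $s_0\ge h\ln(1/\eta)$, then \eqref{eq:sc1} holds.
\end{lemma}

\begin{proof}
Let $T_a$ be the set of rows in block $a$ that exceed their caps. It belongs to the nested family of sets $\{i:|e_i|^p>\tau\mu_i\}$, $\tau\ge0$, and contains no row of the pilot sample. If $T_a$ is heavy for $A_a$, the pilot sample has therefore missed the smallest heavy set in this family. By \eqref{eq:H}, this has probability at most $(1-1/h)^{s_0}\le\eta$.

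Put $\alpha_a=1$ if $T_a$ is heavy and $\alpha_a=\eta^{1/q}$ otherwise, so that $\Ex\alpha_a^q\le2\eta$. For $V\in\cV$, H\"older's inequality and \eqref{eq:light}, applied to each $A_a$, give
\[
  \ip{J(E)-G}{V}\le\sum_a\|E_a\|^{p-1}\alpha_a\|V_a\|\le\Bigl(\sum_a\alpha_a^q\|E_a\|^p\Bigr)^{1/q}\|V\| .
\]
Thus $\|J(E)-G\|_*^q\le\sum_a\alpha_a^q\|E_a\|^p$, whose expectation is at most $2\eta\|E\|^p$.
\end{proof}

\subsection{Second Structural Condition for Capped Sampling}

The following bound does not depend on the number of blocks. This is where adaptivity helps: a block with little residual receives small caps.

\begin{lemma}[SC2 for Capped Sampling]\label{lem:sc2}
If $s\ge r\,s_0^{1-2/p}/(\beta\eta^{2/q})$, then \eqref{eq:sc2} holds.
\end{lemma}

\begin{proof}
Bounding each maximum $\tau_a$ by a sum gives
\begin{equation}\label{eq:caps}
  \Ex\|t\|^p=\sum_a\Ex\tau_a\le s_0\|E\|^p .
\end{equation}
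Condition on the caps. A row of $G$ with $t_i=0$ is zero, so we can write $G=WZ$ with
\[
  \|Z\|_F^2=\sum_{i:\,0<|e_i|\le t_i}|e_i|^{2p-2}\,t_i^{2-p}\le\|E\|^p .
\]
Let $U$ be an orthonormal basis for the range of $WA$. The matrices $W$ and $S^\top S$ are diagonal, so for $V\in\cV$,
\[
  \ip{G-\Gh}{V}=\ip{(I-S^\top S)Z}{WV}\le\|U^\top Z-U^\top S^\top SZ\|_F\,\|WV\|_F .
\]
H\"older's inequality gives $\|WV\|_F^2\le\|t\|^{p-2}\|V\|^2$. The matrix $U^\top S^\top SZ$ is an average of $s$ independent unbiased estimates of $U^\top Z$, so, as in \cite{DKM,LK},
\[
  \Ex\bigl[\|U^\top Z-U^\top S^\top SZ\|_F^2\,\big|\,t\bigr]\le\frac1s\sum_{i:\,\nu_i>0}\frac{\ell_i|z_i|^2}{\nu_i}\le\frac{r}{\beta s}\|Z\|_F^2 .
\]
Combining these bounds with \eqref{eq:caps} and Jensen's inequality,
\[
  \Ex\|G-\Gh\|_*^2\le\frac{r}{\beta s}\|E\|^p\,\Ex\|t\|^{p-2}\le\frac{r\,s_0^{1-2/p}}{\beta s}\|E\|^{2p-2}\le\eta^{2/q}\|E\|^{2p-2}.
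\]
Apply Jensen's inequality again with exponent $q/2$, noting that $(p-1)q=p$.
\end{proof}

\subsection{Main Theorem for Capped Sampling}

\begin{theorem}[Capped Sampling]\label{thm:capped}
Let $\epsilon\in(0,1)$ and $\eta=\epsilon/K$. Suppose that $A$ has distortion at most $\kappa$ and that its rows are partitioned into $m$ blocks satisfying \eqref{eq:H}. Then capped sampling finds an $\epsilon$-accurate solution with probability at least $0.9$ in $O(\log2\kappa)$ rounds, reading
\[
  O\bigl((mh+r\,h^{1-2/p}/\beta)\log2\kappa\bigr)
\]
rows. If $m=1$, the algorithm can be run nonadaptively.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:generic} with Lemmas~\ref{lem:sc1} and~\ref{lem:sc2}, using fresh samples in each round. If $m=1$, then $W$ is always a scalar multiple of $\diag(\mu)^{1/2-1/p}$, so one distribution $\nu$ is valid for every residual. The number of rounds and the rows in Lemma~\ref{lem:start} do not depend on $B$ either. All rows can therefore be drawn in advance.
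\end{proof}

\begin{corollary}[Upper Bound on the Gap]\label{cor:gap}
For every design $A$ and every $\epsilon\in(0,1)$,
\[
  \Qna(A,\epsilon)=O\bigl(r\,h_{\epsilon/K}(A)^{1-2/p}\log r\bigr)
\]
and
\[
  \Qna(A,\epsilon)\le O\bigl(r^{1-2/p}\log r\bigr)\cdot\Qad\bigl(A,\epsilon/(4K)\bigr).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:capped} with $m=1$, $\beta=1$, $\kappa=\sqrt r$, and $h=h_{\epsilon/K}(A)$. By \eqref{eq:hmax} we have $h=O(rh^{1-2/p})$, which gives the first bound. The second follows from Lemma~\ref{lem:lower}, because
\[
  rh^{1-2/p}=r^{1-2/p}\cdot r^{2/p}h^{1-2/p}\le r^{1-2/p}\max\{r,h\}. \qedhere
\]
\end{proof}

\begin{remark}[Comparison with Lewis weight sampling]
By \eqref{eq:hmax}, the first bound is never more than $O(r^{p/2}\log r)$, and it falls to $O(r\log r)$ when the detection number is bounded. The hidden constants are polynomial in $1/\epsilon$. We have not optimized them, and on the worst design our dependence on $\epsilon$ is weaker than the nearly optimal $\epsilon^{1-p}$ of Woodruff and Yasuda \cite{WY}.
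\end{remark}

\section{Adaptive Sampling for Khatri--Rao Designs}
\label{sec:kr}

Let $A=C\odot F$ be a Khatri--Rao product, so that row $(a,j)$ of $A$ is the entrywise product of the rows $c_a$ and $f_j$. The factor $C$ may itself be a product of several matrices. We take the rows with a common index $a$ as a block.

\subsection{Flat Factors and Block Sampling}

\begin{definition}
A matrix $F$ with $M$ rows is \emph{$\phi$-flat} if every $v$ in its range satisfies
\[
  \bigl(\avg_j|v_j|^{2p}\bigr)^{1/(2p)}\le\phi\,\bigl(\avg_j|v_j|^p\bigr)^{1/p},
\]
where $\avg_j$ is the average over $j\in[M]$.
\end{definition}

Assume that $F$ is $\phi$-flat and that $C$ has rank $k$. In this section, implied constants may also depend on $\phi$. Block $a$ of $A$ is $F\diag(c_a)$, whose range lies in that of $F$. For $v=Ax$ and a set $T$ of rows in block $a$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:flat}
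  \|v_T\|^p\le\phi^p(|T|/M)^{1/2}\|v_a\|^p .
\end{equation}
So the uniform distributions on the blocks satisfy \eqref{eq:H} with $h=\phi^{2p}\eta^{2-2p}=O(1)$.

When $C$ has many rows, we avoid a pilot sample in every block by first sampling blocks. Let $w$ be the Lewis distribution of a basis for the range of $C$. For fixed $j$, the rows $(\cdot,j)$ of $A$ form the matrix $C\diag(f_j)$. Applying \eqref{eq:lewis} for each $j$ and summing gives
\begin{equation}\label{eq:block}
  \|V_a\|^p\le k^{p/2}w_a\|V\|^p\qquad\text{for all }V\in\cV .
\end{equation}

\begin{definition}[Block Sampling]\label{def:block}
Draw $a_1,\dots,a_m$ independently from $w$, and let $C'$ have the rows $(mw_{a_l})^{-1/p}c_{a_l}$. Repeat the draw until $\|C'x\|\le2\|Cx\|$ for all $x$. Let $P$ be the matrix that selects and rescales the corresponding blocks, so that $PA=C'\odot F$. Let $\Gh'$ be the result of capped sampling for the design $PA$ and the residual $PE$, with uniform pilot distributions, $\beta=1$, and the sample sizes of Lemmas~\ref{lem:sc1} and~\ref{lem:sc2} for the tolerance $\eta/48$. Set
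\[
  G=P^\top J(PE)\qquad\text{and}\qquad\Gh=P^\top\Gh' .
\]
\end{definition}

We use the following result of Bourgain, Lindenstrauss, and Milman \cite{BLM}; see also \cite{CoPe}. There is a constant $c_5$, depending only on $p$, such that a draw in Definition~\ref{def:block} is accepted with probability at least $1/2$ whenever $m\ge c_5k^{p/2}\log2k$. Conditioning on acceptance then at most doubles the expectation of any nonnegative random variable. Rejected draws read no rows of $B$.

\subsection{Structural Conditions for Block Sampling}

\begin{lemma}[SC1 and SC2 for Block Sampling]\label{lem:block}
If $m\ge k^{p/2}\max\{c_5\log2k,\ (4/\eta)^{p-1}\}$, then block sampling satisfies \eqref{eq:sc1} and \eqref{eq:sc2}. It reads $O(m+r)$ rows.
\end{lemma}

\begin{proof}
We first record a type inequality. Let $Y_1,\dots,Y_m$ be matrices and let $\sigma_l$ be independent random signs. By the Hahn--Banach theorem, each $Y_l$ acts on $\cV$ in the same way as a matrix with rows $y_{li}$ such that $\sum_i|y_{li}|^q=\|Y_l\|_*^q$. Since $q\le2$,
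\begin{equation}\label{eq:type}
  \Ex\Bigl\|\sum_l\sigma_lY_l\Bigr\|_*^q\le\sum_i\Ex\Bigl|\sum_l\sigma_ly_{li}\Bigr|^q\le\sum_i\Bigl(\sum_l|y_{li}|^2\Bigr)^{q/2}\le\sum_l\|Y_l\|_*^q .
\end{equation}

Let $J_a$ be $J(E)$ with all blocks other than $a$ set to zero. By homogeneity, $G=\sum_lJ_{a_l}/(mw_{a_l})$. Before conditioning on acceptance, this is a sum of independent terms, and its mean acts on $\cV$ as $J(E)$ does, because blocks with $w_a=0$ vanish in $A$. By H\"older's inequality and \eqref{eq:block}, $\|J_a\|_*^q\le(k^{p/2}w_a)^{q-1}\|E_a\|^p$. Symmetrization and \eqref{eq:type} give
\[
  \Ex\|J(E)-G\|_*^q\le2^qm\sum_{a:\,w_a>0}w_a\frac{\|J_a\|_*^q}{(mw_a)^q}\le4\Bigl(\frac{k^{p/2}}{m}\Bigr)^{q-1}\|E\|^p\le\eta\|E\|^p ,
\]
where we used $(p-1)(q-1)=1$. Conditioning on acceptance yields \eqref{eq:sc1}.

For an accepted draw, \eqref{eq:lift} applied for each $j$ shows that $\|PV\|\le2\|V\|$ for all $V\in\cV$. So $\|G-\Gh\|_*$ is at most twice the seminorm of $J(PE)-\Gh'$ taken with respect to the design $PA$. By \eqref{eq:both} for that design,
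\[
  \Ex\bigl[\|G-\Gh\|_*^q\,\big|\,P\bigr]\le4\cdot6\cdot\frac{\eta}{48}\,\|PE\|^p=\frac\eta2\|PE\|^p .
\]
The mean of $\|PE\|^p$ is at most $\|E\|^p$ before conditioning and at most $2\|E\|^p$ after. This proves \eqref{eq:sc2}. The number of rows is $O(m+r)$ because $h=O(1)$.
\end{proof}

\begin{theorem}[Upper Bounds for Khatri--Rao Designs]\label{thm:kr}
Let $A=C\odot F$ have full column rank $r$, where $C$ has rank $k$ and $F$ is $\phi$-flat. For $\epsilon\in(0,1)$,
\[
  \Qad(A,\epsilon)=O\bigl((k^{p/2}\log2k+r)\log r\bigr)
  \qquad\text{and}\qquad
  \Qna(A,\epsilon)=O\bigl(r\,k^{p/2-1}\log r\bigr).
\]
\end{theorem}

\begin{proof}
The first bound follows from Theorem~\ref{thm:generic} and Lemma~\ref{lem:block}. For the second, let $\mu$ give row $(a,j)$ probability $w_a/M$. Let $T$ be a set of rows, let $T_a$ be its part in block $a$, and let $v=Ax$ with $\|v\|=1$. By \eqref{eq:flat}, Jensen's inequality, and \eqref{eq:block},
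\[
  \|v_T\|^p\le\phi^p\sum_a\Bigl(\frac{|T_a|}{M}\Bigr)^{1/2}\|v_a\|^p\le\phi^p\Bigl(\sum_a\frac{|T_a|}{M}\|v_a\|^p\Bigr)^{1/2}\le\phi^p\bigl(k^{p/2}\mu(T)\bigr)^{1/2}.
\]
Hence $h_\eta(A)\le\phi^{2p}\eta^{2-2p}k^{p/2}$, and Corollary~\ref{cor:gap} applies.
\end{proof}

\subsection{Lower Bound for Nonadaptive Sampling}

The hard design is a Kronecker product $A=C\otimes F$ with $C\in\R^{m\times k}$ and $F\in\R^{M\times d}$, so $r=kd$. It is a Khatri--Rao product of two matrices obtained by repeating the columns of $C$ and of $F$, which does not change their ranges. In this design almost every block can be fitted with little effect on the others. The right-hand side will occupy one unknown block, where about $d$ rows are needed to fit it. A nonadaptive method must then spend that many rows on most blocks.

Let the rows of $F$ form the sample space of a $2\lceil p\rceil$-wise independent family of $d$ uniform signs. We may take $M=(2d)^{O(p)}$ \cite{ABI}. Since $2p\le2\lceil p\rceil\le3p$, Khintchine's inequality for the moment of order $2\lceil p\rceil$ gives, for all $z\in\R^d$,
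\begin{equation}\label{eq:khin}
  |z|=\bigl(\avg_j\ip{f_j}{z}^2\bigr)^{1/2}\le\bigl(\avg_j|\ip{f_j}{z}|^p\bigr)^{1/p}\le\bigl(\avg_j|\ip{f_j}{z}|^{2p}\bigr)^{1/(2p)}\le\sqrt{3p}\,|z| .
\end{equation}
In particular, $F$ is $\sqrt{3p}$-flat.

Put $\rho=(200m)^{1/p}\sqrt{2p/k}$. Call a nonzero row $c_a$ of $C$ \emph{isolated} if
\[
  \Bigl(\sum_{a'\ne a}|\ip{c_{a'}}{c_a}|^p\Bigr)^{1/p}\le\rho\,|c_a|^2 .
\]

\begin{lemma}\label{lem:design}
Let $k\ge1600$ and $m\ge4k$. There is a matrix $C\in\R^{m\times k}$ of rank $k$ with at least $0.95m$ isolated rows such that $C\otimes F$ has distortion $O(1+\sqrt k/m^{1/p})$.
\end{lemma}

\begin{proof}
Let $C$ have independent standard Gaussian entries. By Chebyshev's inequality, $|c_a|^2<k/2$ with probability at most $8/k\le1/200$. The sum $\sum_{a'\ne a}|\ip{c_{a'}}{c_a}|^p/|c_a|^p$ has mean at most $mp^{p/2}$, so it exceeds $200mp^{p/2}$ with probability at most $1/200$. If neither event occurs, row $a$ is isolated. By Markov's inequality, at least $0.95m$ rows are isolated with probability at least $0.8$.

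We use two standard Gaussian estimates \cite{Gor,DS}:
\[
  \Ex\max_{|x|=1}\|Cx\|\le\sqrt k+\sqrt p\,m^{1/p},
  \qquad
  \Pr\bigl\{\sigma_{\min}(C)\le\sqrt m-\sqrt k-u\bigr\}\le e^{-u^2/2}.
\]
Take $u=\sqrt m/4$ and $L=10(\sqrt k+\sqrt p\,m^{1/p})$. With positive probability, $C$ has the required isolated rows and also satisfies $\|Cx\|\le L|x|$ and $|Cx|\ge\sqrt m\,|x|/4$ for all $x$. Fix such a $C$.

A vector $v$ in the range of $C\otimes F$ has entries $\ip{c_a}{Yf_j}$ for some $Y\in\R^{k\times d}$. Minkowski's inequality and \eqref{eq:khin} give $(\avg_j|Yf_j|^p)^{1/p}\le\sqrt{3p}\,\|Y\|_F$. With $N=mM$, we obtain
\[
  N^{-1/p}\|v\|\le m^{-1/p}L\sqrt{3p}\,\|Y\|_F
  \qquad\text{and}\qquad
  N^{-1/2}|v|=\frac{\|CY\|_F}{\sqrt m}\ge\frac{\|Y\|_F}{4}.
\]
This bounds the distortion for vectors by $4\sqrt{3p}\,L\,m^{-1/p}$, with $w$ uniform. The same bound holds for matrices, because $\|V\|^2\le\sum_l\|V(:,l)\|^2$ by Minkowski's inequality.
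\end{proof}

\begin{lemma}[Lower Bound for Nonadaptive Algorithms]\label{lem:nonadaptive}
Let $A=C\otimes F$ be as in Lemma~\ref{lem:design}, and let $\Lambda\ge1$ satisfy $\Lambda\rho\sqrt{3p}<1/2$. For every nonadaptive algorithm that reads at most $md/10$ rows, there is a vector $b$ on which its output $\hat x$ has $\|A\hat x-b\|>\Lambda\res$ with probability at least $1/8$.
\end{lemma}

\begin{proof}
Choose a block $a$ uniformly and a standard Gaussian $z\in\R^d$. Let $b$ equal $Fz$ on block $a$ and zero elsewhere. It suffices to show that, for each fixed random seed, the algorithm fails with probability at least $1/8$ over $a$ and $z$.

The seed fixes the rows that are read. At most $m/5$ blocks contain more than $d/2$ of them. So with probability at least $3/4$, row $c_a$ is isolated and at most $d/2$ rows of block $a$ are read. Fix such an $a$.

The vector $x=(c_a\otimes z)/|c_a|^2$ fits block $a$ exactly, and isolation gives $\res\le\rho\|Fz\|$. Block $a$ of $A\hat x$ equals $F\hat z$ for some $\hat z$. If the algorithm succeeds, then $\|F(\hat z-z)\|\le\Lambda\rho\|Fz\|$, and \eqref{eq:khin} yields
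\begin{equation}\label{eq:close}
  |\hat z-z|<|z|/2 .
\end{equation}

Let $z_0$ be the component of $z$ orthogonal to the rows $f_j$ that are read in block $a$, and let $z'=z-2z_0$. The reflection $z\mapsto z'$ preserves the Gaussian measure, the lengths $|z|$ and $|z_0|$, and everything the algorithm sees. If $|z_0|\ge|z|/2$, then $|z-z'|\ge|z|$, so \eqref{eq:close} cannot hold for both $z$ and $z'$. The ratio $|z_0|^2/|z|^2$ lies in $[0,1]$ and has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. Thus the algorithm fails with probability at least $1/6$ for this $a$, and at least $1/8$ overall.
\end{proof}

\subsection{Main Theorem for Adaptive Sampling}

\begin{theorem}[Adaptivity Gap]\label{thm:main}
Fix $p>2$, $\epsilon\in(0,1/8]$, and $\Lambda\ge2$. For every sufficiently large $k$ and every $d\ge1$, there is a Khatri--Rao design $A$ with $r=kd$ columns and $r^{O(p)}$ rows, with one factor of rank $k$ and one $\sqrt{3p}$-flat factor, such that the following hold.
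\begin{enumerate}
\item $\Qad(A,\epsilon)=\Theta(k^{p/2}+r)$, and the upper bound is attained in $O(1)$ rounds.
\item A nonadaptive algorithm that achieves $\|A\hat x-b\|\le\Lambda\res$ with probability at least $0.9$ for every vector $b$ must read $\Omega(r\,k^{p/2-1})$ rows.
\end{enumerate}
The implied constants and the threshold for $k$ depend only on $p$, $\epsilon$, and $\Lambda$. In particular, $d=\lceil k^{p/2-1}\rceil$ gives
\[
  \Qad(A,\epsilon)=\Theta(r)\qquad\text{and}\qquad\Qna(A,\epsilon)=\Omega(r^{2-2/p}).
\]
\end{theorem}

\begin{proof}
Let $m=\lfloor ck^{p/2}\rfloor$, where $c>0$ is small enough that $\Lambda\rho\sqrt{3p}<1/2$. Since $p>2$, we have $m\ge4k$ for large $k$, and Lemma~\ref{lem:design} provides a design of distortion $O(1)$. The second claim is Lemma~\ref{lem:nonadaptive}, since $md=\Theta(rk^{p/2-1})$.

For the upper bound in the first claim, apply Theorem~\ref{thm:capped} to all $m$ blocks with $\beta=1$, using $h=O(1)$ from \eqref{eq:flat}. For the lower bound, let $c_a$ be isolated and let $v=A(c_a\otimes z)$ with $z\ne0$. Since $\rho<1/4$, we have $\|v_a\|\ge0.8\|v\|$. As $0.8^q>1/2$, block $a$ is a $\frac12$-heavy set for $A$. These blocks are disjoint, so $h_{1/2}(A)\ge0.95m$. Lemma~\ref{lem:lower} gives $\Qad(A,\epsilon)\ge\Qad(A,1/8)\ge\max\{r,\,0.76m\}$.

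Finally, an $\epsilon$-accurate solution has residual norm at most $2\res$, so the second claim bounds $\Qna(A,\epsilon)$. The stated choice of $d$ gives $r=\Theta(k^{p/2})$.
\end{proof}

\begin{table}[ht]
\centering
\caption{Rows read on designs $C\odot F$ with $r$ columns, $C$ of rank $k$, and $F$ flat. Here $p>2$, $\epsilon\le1/8$, and $\phi\ge\sqrt{3p}$ are fixed, and logarithms are omitted. For large $k$ dividing $r$, the last two lines are tight in the worst case over this class.}
\label{tab:compare}
\smallskip
\begin{tabular}{llcc}
\toprule
Method & Source & Rows & $p=4$, $k=\sqrt r$\\
\midrule
Lewis weight sampling ($n=1$) & \cite{MMWY,WY} & $r^{p/2}$ & $r^2$\\
Best nonadaptive method & Theorems~\ref{thm:kr}, \ref{thm:main} & $r\,k^{p/2-1}$ & $r^{3/2}$\\
Best adaptive method & Theorems~\ref{thm:kr}, \ref{thm:main} & $k^{p/2}+r$ & $r$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Comparison at a fixed budget]
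The gap can also be stated in terms of accuracy. In Lemma~\ref{lem:design}, take $k$ large, $d=\lceil\ln^2k\rceil$, and $m=r=kd$. By Theorem~\ref{thm:capped}, $O(r\log r)$ adaptively chosen rows give an $\epsilon$-accurate solution. By Lemma~\ref{lem:nonadaptive}, a nonadaptive algorithm with the larger budget $rd/10=\Theta(r\log^2r)$ has, on some input and with probability at least $1/8$, a residual norm $\Omega(r^{1/2-1/p}/\log r)$ times the optimum.
\end{remark}

\begin{remark}[What remains open]
Corollary~\ref{cor:gap} and Theorem~\ref{thm:main} determine the largest possible gap up to a factor of $\log r$ and a constant factor in $\epsilon$. They do not determine $\Qad$ on every individual design. In particular, we do not know whether the lower bound of Lemma~\ref{lem:lower} can always be attained up to logarithms and a constant factor in $\epsilon$. We also give no efficient way to find the distribution that attains the detection number, or to carry out the acceptance test in Definition~\ref{def:block}. Neither is needed for the adaptive algorithm in Theorem~\ref{thm:main}, whose pilot samples are uniform.
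\end{remark}

\end{document}
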